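\documentclass[12pt]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[The SLLN in operator norm for unbounded generators]
{The Strong Law of Large Numbers in operator norm \\ for bounded random perturbations \\ of a semigroup on a Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $-L_0$ generate a strongly continuous semigroup on a complex Hilbert space, and let $L_k=L_0+B_k$, where the $B_k$ are i.i.d.\ centred Bochner integrable bounded operators.
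We find all $L_0$ for which $e^{-L_1t/n}\ldots e^{-L_nt/n}$ converges to $e^{-L_0t}$ almost surely in operator norm, whatever the law of the $B_k$.
The criterion is that the norm of the resolvent has uniformly vanishing long averages along a vertical line.
For a unitary group $e^{-iHt}$ this means that the unit neighbourhood of the spectrum of $H$ has upper Banach density zero.
For Hamiltonians $H\pm V$ with random signs we also estimate the error in the worst case over self-adjoint contractions $V$.
Its exact order is $n^{-1/4}$ for the Laplacian on a sphere and $(\ln n)^{-1/4}$ on the square torus; on the cubic torus it does not tend to zero.
\end{abstract}

\maketitle

\section{Introduction}

Laws of large numbers for compositions of random semigroups go back at least to the random Trotter formula of Kurtz \cite{Kurtz}.
Dzhenzher and Sakbaev studied the Strong Law of Large Numbers (SLLN) in the strong operator topology on uniformly smooth spaces, first for bounded generators \cite{DS1}, and then for i.i.d.\ bounded perturbations of a fixed unbounded generator $-L_0$ \cite{DS2}.

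The results in operator norm that we know of require bounded generators.
For random Hamiltonians see \cite{BFGY,CHKT}.
The closest result is due to Komagorov \cite{Kom}, who proved the SLLN in norm for i.i.d.\ Bochner integrable bounded generators on every Banach space.

We ask \emph{for which unbounded $L_0$ the SLLN of \cite{DS2} holds in operator norm}.
In quantum terms, one realisation of the noise should average out on all initial states at once, with no restriction on their energy.
A first guess is that $e^{-L_0t}$ must be norm continuous for $t>0$, which would exclude all unbounded Hamiltonians.
By a theorem of You \cite{You}, on a Hilbert space this continuity means that the resolvent tends to zero along a vertical line.
We answer the question on Hilbert spaces, and the guess is wrong: it is necessary and sufficient that the resolvent tends to zero \emph{on average}.
Many unbounded Hamiltonians have this property, and for them the rate of convergence depends on the arithmetic of the spectrum.

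We state the criterion (Theorem~\ref{t:main}) and the rate (Theorem~\ref{t:rate}) in \S\ref{s:basic}.
The two halves of the criterion are proved in \S\ref{s:a} and \S\ref{s:b}, and the rate in \S\ref{s:rate}.
The role of the assumptions is discussed in \S\ref{s:concl}.

\section{Basic notions and results}\label{s:basic}

Let $\Hc\neq0$ be a complex Hilbert space, with inner product linear in the first argument, and let $\Lc(\Hc)$ be the space of its bounded operators.
Time integrals of operators are taken in the strong sense.
Unless stated otherwise, $c$ and $C$ are positive absolute constants which may change from line to line.

Let $-L_0$ generate a strongly continuous semigroup $S(t)=e^{-L_0t}$ on $\Hc$.
Fix $a>0$ greater than its growth bound, and denote
\[
 M:=\sup_{0\le t\le1}\norm{S(t)},\qquad R(\xi):=(a+i\xi+L_0)^{-1}\quad(\xi\in\R).
\]
We call $L_0$ \textbf{\emph{sparse}} if
\[
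 \lim_{\ell\to\infty}\ \sup_{b\in\R}\ \frac1\ell\int_b^{b+\ell}\norm{R(\xi)}\,d\xi=0.
\]
By the resolvent identity this does not depend on $a$.
For $B_1,\ldots,B_n\in\Lc(\Hc)$ denote
\[
 W_n(t):=e^{-(L_0+B_1)t/n}\ldots e^{-(L_0+B_n)t/n}.
\]

\begin{theorem}[Criterion for the SLLN in operator norm; proved in \S\ref{s:a} and \S\ref{s:b}]\label{t:main}
\leavevmode

\textup{(a)} Suppose that $L_0$ is sparse. Let $B_1,B_2,\ldots$ be i.i.d.\ Bochner integrable random elements of the Banach space $\Lc(\Hc)$ with $\E B_1=0$. Then almost surely, for every $T>0$,
\[
 \lim_{n\to\infty}\sup_{t\in[0,T]}\norm{W_n(t)-e^{-L_0t}}=0.
\]

\textup{(b)} Suppose that $L_0$ is not sparse. Then there are $t\in(0,1]$, $\delta>0$ and a self-adjoint $V$ with $\norm V\le1$ such that
\[
 \norm{e^{-(L_0+i\eps_1V)t/n}\ldots e^{-(L_0+i\eps_nV)t/n}-e^{-L_0t}}\ge\delta
\]
for every $n\ge1$ and every choice of signs $\eps_1,\ldots,\eps_n\in\{-1,1\}$.
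\end{theorem}

So if the SLLN in norm fails for some distribution, then it fails for a two-point distribution, and for every one of its realisations.

Recall that the \textbf{\emph{upper Banach density}} of a closed set $\Lambda\subset\R$ is
\[
 d^*(\Lambda):=\lim_{\ell\to\infty}\sup_b\frac{|\Lambda\cap[b,b+\ell]|}{\ell};
\]
by subadditivity the limit exists and equals the infimum over $\ell$.
A set is $1$-separated if its distinct points are at distance at least $1$.
Denote by $N_\Lambda(\ell)$ the largest size of a $1$-separated subset of $\Lambda$ lying in a segment of length $\ell$.
For a self-adjoint $H$ put $N_H:=N_{\sigma(H)}$; multiplicities are ignored. Finally, put
\[
 \Lambda_K:=\{\xi\in\R:\norm{R(\xi)}\ge1/K\}.
\]
The function $\norm{R(\xi)}^{-1}=\inf\{\norm{(a+i\xi+L_0)x}:x\in D(L_0),\ \norm x=1\}$ is $1$-Lipschitz, so
\begin{equation}\label{e:thick}
 \Lambda_K+[-r,r]\subset\Lambda_{K+r}.
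\end{equation}

\begin{lemma}\label{l:dens}
The operator $L_0$ is sparse if and only if $d^*(\Lambda_K)=0$ for all $K>0$, and then $N_{\Lambda_K}(n)=o(n)$ for all $K>0$.
For a self-adjoint $H$ the following are equivalent: $iH$ is sparse; $N_H(n)=o(n)$; $d^*(\sigma(H)+[-1,1])=0$.
\end{lemma}

\begin{proof}
The first equivalence follows from
$K^{-1}1_{\Lambda_K}\le\norm R\le K^{-1}+(\sup\norm R)1_{\Lambda_K}$.
For a closed $\Lambda$ and $r\ge1$ we have
\[
 N_\Lambda(\ell)\le\sup_b\bigl|(\Lambda+[-r,r])\cap[b,b+\ell+1]\bigr|\le(2r+2)N_\Lambda(\ell+1+2r);
\]
for the second inequality take a maximal $1$-separated subset of $\Lambda\cap[b-r,b+\ell+1+r]$.
Hence, for each $r\ge1$, the conditions $N_\Lambda(n)=o(n)$ and $d^*(\Lambda+[-r,r])=0$ are equivalent.
It remains to use \eqref{e:thick}, and to note that for $L_0=iH$ and $K\ge a$ the set $\Lambda_K$ is the closed $\sqrt{K^2-a^2}$-neighbourhood of $-\sigma(H)$.
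\end{proof}

\begin{corollary}[SLLN for unitary channels]
Let $H$ be self-adjoint with $N_H(n)=o(n)$. Let $V_k$ be i.i.d.\ centred Bochner integrable self-adjoint elements of $\Lc(\Hc)$, and let $U_n(t):=e^{-i(H+V_1)t/n}\ldots e^{-i(H+V_n)t/n}$.
Then almost surely the channels $\rho\mapsto U_n(t)\rho U_n(t)^*$ converge to $\rho\mapsto e^{-iHt}\rho e^{iHt}$ in the diamond norm, uniformly for $t$ in each segment $[0,T]$.
\end{corollary}

\begin{proof}
The diamond distance between the channels of two unitaries $U,U'$ is at most $2\norm{U-U'}$. Apply Lemma~\ref{l:dens} and Theorem~\ref{t:main}(a).
\end{proof}

Now let $\eps_1,\eps_2,\ldots$ be independent uniform random signs. For a self-adjoint $H$ denote the \textbf{\emph{worst-case error}} by
\[
 \Err_n(H):=\sup_{V=V^*,\ \norm V\le1}\ \sup_{t\in[0,1]}
 \norm{e^{-i(H+\eps_1V)t/n}\ldots e^{-i(H+\eps_nV)t/n}-e^{-iHt}}.
\]

\begin{theorem}[Rate of convergence; proved in \S\ref{s:rate}]\label{t:rate}
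Almost surely, for all large $n$ and simultaneously for all self-adjoint $H$,
\[
 \Err_n(H)\le C\sqrt{\frac{N_H(n)+\ln^2n}{n}}.
\]
If $H$ is fixed and $N_H(n)\ge\ln^2n$ for all large $n$, then almost surely, for all large $n$,
\[
 c\sqrt{N_H(n)/n}\le\Err_n(H)\le C\sqrt{N_H(n)/n}.
\]
\end{theorem}

The worst $V$ in $\Err_n(H)$ may depend on $n$ and on the signs.
For $H\otimes I$ on $\Hc\otimes\ell_2$ one non-random $V$ gives the same lower bound up to a factor $2$: take the direct sum, over all finite sign sequences, of operators attaining half of the supremum.

\begin{corollary}[Spheres and tori]\label{c:ex}
\leavevmode

\textup{(a)} For $H=-\Delta$ on the unit sphere $S^d$, $d\ge1$, almost surely $\Err_n(H)\asymp n^{-1/4}$ as $n\to\infty$.

\textup{(b)} For $H=-\Delta$ on $(\R/2\pi\Z)^2$, almost surely $\Err_n(H)\asymp(\ln n)^{-1/4}$ as $n\to\infty$.

\textup{(c)} For $H=-\Delta$ on $(\R/2\pi\Z)^d$ with $d\ge3$, for $H=-\Delta$ on a Euclidean space, and for the harmonic oscillator, the conclusion of Theorem~\ref{t:main}\textup{(b)} holds with $L_0=iH$.
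\end{corollary}

\begin{proof}
In (a) the spectrum is $\{k(k+d-1):k\ge0\}$, so $N_H(n)\sim\sqrt n$.

In (b) the spectrum consists of the sums of two squares. By Landau's theorem the number of them in $[0,n]$ is of order $n/\sqrt{\ln n}$.
For each prime $p\equiv3\pmod4$ they avoid the $p-1$ non-zero multiples of $p$ modulo $p^2$.
So the upper bound sieve shows that any segment of length $n$ contains at most
\[
 Cn\prod_{p\equiv3\,(4),\ p\le n^c}\Bigl(1-\frac{p-1}{p^2}\Bigr)\le\frac{Cn}{\sqrt{\ln n}}
\]
of them; see \cite{FI} for these classical tools. Thus $N_H(n)\asymp n/\sqrt{\ln n}$.

In (c) the spectrum contains an infinite arithmetic progression. For the torus this is the progression $4k+1$, by Legendre's three-square theorem.
\end{proof}

\section{Proof of Theorem~\ref{t:main}(a)}\label{s:a}

Denote $I_k:=[\frac{k-1}n,\frac kn)$. The \emph{step function} of a sequence of length $n$ is the function on $[0,1)$ equal to its $k$-th term on $I_k$.
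For the step function $b$ of $B_1,\ldots,B_n$ and for $t,s\in[0,1]$ denote
\[
 \Phi_n(t,s):=t\int_0^sS(tr)\,b(r)\,S(t(s-r))\,dr.
\]
The first lemma reduces everything to this term. Similar reductions are used in \cite{BFGY,Kom}.

\begin{lemma}\label{l:duh}
Let $t\in[0,1]$, $\beta:=\frac Mn\sum_{k=1}^n\norm{B_k}$ and $\varphi:=\sup_{s\in[0,1]}\norm{\Phi_n(t,s)}$. Then
\[
 \norm{W_n(t)-S(t)}\le e^\beta\varphi,\qquad
 \norm{W_n(t)-S(t)+\Phi_n(t,1)}\le\beta e^\beta\varphi.
\]
\end{lemma}

\begin{proof}
Put $L_k=L_0+B_k$ and $X(r):=e^{-L_1t/n}\ldots e^{-L_{k-1}t/n}e^{-L_kt(r-(k-1)/n)}$ for $r\in\overline{I_k}$.
For $x\in D(L_0)$ the function $r\mapsto X(r)S(t(s-r))x$ is continuous and piecewise $C^1$ on $[0,s]$, with derivative $-tX(r)b(r)S(t(s-r))x$.
Hence $Y(s):=X(s)-S(ts)$ satisfies
\[
 Y(s)=-\Phi_n(t,s)-t\int_0^sY(r)\,b(r)\,S(t(s-r))\,dr.
\]
The function $\norm{Y(\cdot)}$ is bounded and lower semicontinuous, so Gr\"onwall's inequality gives $\norm{Y(s)}\le e^\beta\varphi$.
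Substituting this into the last integral gives the second bound.
\end{proof}

The main probabilistic tool is the following result of Talagrand; see \cite[Theorem~2.1.13]{Tao}.

\begin{theorem}[Convex concentration]\label{t:tal}
Let $z=(z_1,\ldots,z_n)$ have independent coordinates in $[-1,1]$, and let $F\colon\R^n\to\R$ be convex and $\kappa$-Lipschitz for the Euclidean norm. Then
$\mathrm P\{|F(z)-\E F(z)|\ge u\kappa\}\le Ce^{-cu^2}$ for all $u>0$.
\end{theorem}

For $z\in\R^n$, $1\le m\le n$ and $j\in\Z_n:=\Z/n\Z$ denote
\[
 g_m(j):=\frac1n\Bigl|\sum_{k=1}^mz_ke^{2\pi ijk/n}\Bigr|^2.
\]

\begin{lemma}\label{l:reg}
There is an absolute constant $C_0$ with the following property. Let $z_1,z_2,\ldots$ be independent centred random variables in $[-1,1]$. Then almost surely, for all large $n$, all $m\le n$ and all $X,Y\subset\Z_n$,
\begin{equation}\label{e:reg}
 \sum_{j\in X,\ l\in Y}g_m(j-l)\le C_0\bigl(|X||Y|+(|X|+|Y|)\ln^2n\bigr).
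\end{equation}
\end{lemma}

We call a vector $z\in[-1,1]^n$ \emph{regular} if it satisfies \eqref{e:reg} for all $m,X,Y$.
The lemma is an analogue of edge density bounds for random Cayley graphs; compare \cite{KS}.

\begin{proof}
Fix $n$ and $m$, and write $g=g_m$.
For $w\colon\Z_n\to[0,\infty)$ the function $F_w(z):=(\sum_jw(j)g(j))^{1/2}$ is a seminorm.
Since $\sum_jg(j)\le|z|^2$ and $\E g(j)\le1$, it is $(\max w)^{1/2}$-Lipschitz, and $\E F_w\le(\sum w)^{1/2}$.

Put $q:=\lceil\ln n\rceil$. For $|Y|=q$ denote $G_Y(j):=q^{-1}\sum_{l\in Y}g(j-l)$.
By Theorem~\ref{t:tal},
\[
 \mathrm P\{G_Y(j)^{1/2}\ge1+u\}\le Ce^{-cqu^2}.
\]
There are $n\le e^q$ values of $j$, so $\E\max_jG_Y(j)^{1/2}\le C$.
For $1\le p\le n$ denote
\[
 F_{Y,p}:=\max_{|X|=p}\Bigl(\sum_{j\in X}G_Y(j)\Bigr)^{1/2}.
\]
Then $\E F_{Y,p}\le C\sqrt p$.
Each residue has at most $q$ representations $j-l$ with $l\in Y$, so $F_{Y,p}$ is a maximum of functions $F_w$ with $w\le1$.
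Hence it is convex and $1$-Lipschitz.

There are at most $n^{q+2}$ triples $(m,Y,p)$. Apply Theorem~\ref{t:tal} with $u$ a large multiple of $\ln n$.
We see that, with probability $1-O(n^{-2})$, all triples satisfy $F_{Y,p}^2\le C(p+\ln^2n)$.
Averaging over the $q$-element subsets of a larger set $Y$, we obtain on this event
\[
 \sum_{j\in X,\ l\in Y}g_m(j-l)\le C|Y|\,(|X|+\ln^2n)\qquad\text{whenever }|Y|\ge q.
\]
The case $|X|\ge q$ is symmetric, since $g_m$ is even.
Theorem~\ref{t:tal} also gives $\max_{m,j}g_m(j)\le C\ln n$ with probability $1-O(n^{-2})$, which settles the case $|X|,|Y|<q$.
The Borel--Cantelli lemma completes the proof.
\end{proof}

The next estimate for Schur multipliers is essentially due to Varopoulos; see \cite{DD}. We include the short proof of the block form that we need.

\begin{lemma}\label{l:schur}
Let $P_j$, $j\in\Gamma$, be finitely many pairwise orthogonal projections. Suppose that $|\mu_{jl}|=|\mu_{lj}|$ and $\sum_{j,l\in E}|\mu_{jl}|^2\le\alpha^2|E|$ for all $E\subset\Gamma$. Then for every bounded $A$
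\[
 \Bigl\|\sum_{j,l\in\Gamma}\mu_{jl}P_jAP_l\Bigr\|\le2\alpha\norm A.
\]
\end{lemma}

\begin{proof}
Each non-empty $E$ contains an $l$ with $\sum_{j\in E}|\mu_{jl}|^2\le\alpha^2$.
Removing such elements one at a time, we order $\Gamma$ so that $\sum_{j\preceq l}|\mu_{jl}|^2\le\alpha^2$ for every $l$. Then
\[
 \Bigl\|\sum_jP_jA\sum_{l\succeq j}\mu_{jl}P_lx\Bigr\|^2
 \le\norm A^2\sum_j\sum_{l\succeq j}|\mu_{jl}|^2\norm{P_lx}^2\le\alpha^2\norm A^2\norm x^2.
\]
The adjoint of the sum over $l\prec j$ is estimated in the same way.
\end{proof}

\begin{lemma}\label{l:unit}
There is an absolute constant $C_1$ with the following property. Let $f$ be the step function of a regular $z\in[-1,1]^n$. Then for every self-adjoint $H$, every bounded $A$ and all $t,s\in[0,1]$
\[
 t\norm{\int_0^sf(r)\,e^{-itrH}Ae^{itrH}\,dr}\le C_1\norm A\sqrt{\frac{N_H(n)+\ln^2n}n}.
\]
\end{lemma}

\begin{proof}
Fix $t>0$. Let $P_j$ be the spectral projection of $tH$ for $[2\pi j,2\pi(j+1))$, and let $\Gamma:=\{j\in\Z:P_j\ne0\}$.
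Then $tH=H_0+H_1$, where $H_0:=\sum2\pi jP_j$ commutes with $H_1$, and $\norm{H_1}\le2\pi$.

Any $n$ consecutive integers contain at most $\nu:=16N_H(n)/t$ elements of $\Gamma$.
Indeed, for each such element $j$ choose a point of $\sigma(H)$ in $[2\pi j/t,2\pi(j+1)/t)$.
The points with $j$ of a given parity are $1$-separated, and they are covered by $\lceil2\pi/t\rceil\le8/t$ segments of length $n$.

Denote $\Psi(s):=\int_0^sf(r)e^{-irH_0}Ae^{irH_0}dr$. Then $P_j\Psi(m/n)P_l=\mu(j-l)P_jAP_l$, where
\[
 \mu(k):=\int_0^{m/n}f(r)e^{-2\pi ikr}dr,\qquad
 |\mu(k)|^2=\frac{g_m(k)}n\Bigl(\frac{\sin(\pi k/n)}{\pi k/n}\Bigr)^2
\]
(the last factor is $1$ for $k=0$).
Split a finite $E\subset\Gamma$ into the sets $E_p:=E\cap[pn,(p+1)n)$.
Each of them has at most $\nu$ elements and maps injectively to $\Z_n$. So by \eqref{e:reg}
\[
 \sum_{j,l\in E}|\mu(j-l)|^2
 \le\frac Cn\sum_{p,p'\in\Z}\frac{(|E_p|+|E_{p'}|)(\nu+\ln^2n)}{1+(p-p')^2}
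 \le C|E|\,\frac{\nu+\ln^2n}n.
\]
Applying Lemma~\ref{l:schur} to the finite subsets of $\Gamma$, we get
$\norm{\Psi(s)}\le C\norm A\sqrt{(\nu+\ln^2n)/n}$ for $s=m/n$.
The same holds for all $s\in[0,1]$, since $\Psi(0)=0$ and $\Psi$ is $\norm A$-Lipschitz.

Integration by parts shows that the integral in the statement equals
\[
 e^{-isH_1}\Psi(s)e^{isH_1}+i\int_0^se^{-irH_1}[H_1,\Psi(r)]e^{irH_1}dr.
\]
Its norm is at most $(1+4\pi)\sup\norm\Psi$. It remains to note that $t^2\nu\le16N_H(n)$.
\end{proof}

To pass to a general semigroup, we factor it approximately through a unitary group with sparse spectrum.
The use of the Plancherel theorem and of powers of the resolvent is borrowed from the proof of You's theorem by El-Mennaoui and Engel \cite{EE}.

\begin{lemma}\label{l:fact}
Let $L_0$ be sparse and $\delta>0$. Then there are a Hilbert space $\mathcal K$, a self-adjoint $H$ on $\mathcal K$ with $N_H(n)=o(n)$, and bounded operators $J\colon\Hc\to\mathcal K$ and $Q\colon\mathcal K\to\Hc$ such that
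\[
 \norm{\tau^2e^{-a\tau}S(\tau)-Qe^{-i\tau H}J}\le\delta\qquad\text{for all }\tau\ge0.
\]
\end{lemma}

\begin{proof}
We have $R(\xi)x=\int_0^\infty e^{-i\xi\tau}e^{-a\tau}S(\tau)x\,d\tau$.
By the Plancherel theorem, the maps $x\mapsto R(\cdot)x$ and $y\mapsto R(\cdot)^*y$ from $\Hc$ to $L_2(\R;\Hc)$ are bounded by some $M_1$.
Further, $2R(\xi)^3x$ is the Fourier transform of the continuous function $1_{\tau\ge0}\tau^2e^{-a\tau}S(\tau)x$.
Fourier inversion gives the absolutely convergent integral
\[
 \tau^2e^{-a\tau}\langle S(\tau)x,y\rangle=\frac1\pi\int_\R e^{i\xi\tau}\langle R(\xi)^2x,R(\xi)^*y\rangle\,d\xi.
\]
The part over $\R\setminus\Lambda_K$ is at most $M_1^2\norm x\norm y/(\pi K)$ in modulus.
Take $K$ so large that $M_1^2/(\pi K)\le\delta$ and $|\Lambda_K|>0$.
Let $\mathcal K:=L_2(\Lambda_K;\Hc)$, let $H$ be multiplication by $-\xi$, and put $Jx:=\pi^{-1}R(\cdot)^2x$ and $Q^*y:=R(\cdot)^*y$.
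Since $\sigma(H)\subset-\Lambda_K$, Lemma~\ref{l:dens} gives $N_H(n)=o(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}\textup{(a)}]
Replacing $L_0,B_k,a$ by $TL_0,TB_k,Ta$ turns $R(\xi)$ into $T^{-1}R(\xi/T)$ and so preserves sparseness.
As it suffices to treat integer $T$, we may assume $T=1$.
The averages $\frac1n\sum_{k\le n}\norm{B_k}$ are almost surely bounded. So by Lemma~\ref{l:duh} it is enough to show that almost surely
\begin{equation}\label{e:goal}
 \sup_{t,s\in[0,1]}\norm{\Phi_n(t,s)}\to0.
\end{equation}

First let $B_k=z_kA$, where $A$ is non-random and the $z_k$ are independent, centred and lie in $[-1,1]$.
By Lemma~\ref{l:reg} we may assume that $(z_1,\ldots,z_n)$ is regular for large $n$; let $f$ be its step function.
Fix $\eta\in(0,1)$ and put $w(\tau):=\tau^{-2}e^{a\tau}$. By Lemma~\ref{l:fact}, choose $H,J,Q$ with
\[
 \norm{S(\tau)-w(\tau)Qe^{-i\tau H}J}\le\eta\qquad\text{for }\tau\in[\eta,1].
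\]
Let $\Delta$ be the segment, possibly empty, of those $r\in[0,s]$ for which $tr\ge\eta$ and $t(s-r)\ge\eta$.
The set $[0,s]\setminus\Delta$ contributes at most $2\eta M^2\norm A$ to $\Phi_n(t,s)$.
On $\Delta$ we replace both factors $S$ by their approximations, with an error at most $\eta(2M+1)\norm A$. What remains is
\[
 Q\Bigl(t\int_\Delta w(tr)\,w(t(s-r))\,f(r)\,e^{-itrH}(JAQ)e^{itrH}dr\Bigr)e^{-itsH}J.
\]
The weight $w(tr)w(t(s-r))$ and its derivative in $r$ are bounded on $\Delta$ in terms of $\eta$ and $a$ only.
By integration by parts and Lemma~\ref{l:unit}, the norm of this operator is $O\bigl(\sqrt{(N_H(n)+\ln^2n)/n}\bigr)=o(1)$, uniformly in $t$ and $s$.
Letting $\eta\to0$ gives \eqref{e:goal}.

In the general case fix $\eta>0$. By Bochner integrability there is a Borel map $\psi$ with finitely many values $A_p\in\Lc(\Hc)$ such that $\E\norm{B_1-\psi(B_1)}\le\eta$. Put
\[
 B_k':=\psi(B_k)-\E\psi(B_k)=\sum_p\bigl(1_{\{\psi(B_k)=A_p\}}-\mathrm P\{\psi(B_1)=A_p\}\bigr)A_p.
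\]
Then $\E\norm{B_1-B_1'}\le2\eta$. By linearity and the first case, \eqref{e:goal} holds for the $B_k'$.
Passing from $B_k'$ to $B_k$ changes $\Phi_n$ by at most $\frac{M^2}n\sum_{k\le n}\norm{B_k-B_k'}$.
By the scalar SLLN this has almost surely a limit not exceeding $2\eta M^2$. Let $\eta\to0$ along a sequence.
\end{proof}

\section{Proof of Theorem~\ref{t:main}(b)}\label{s:b}

Suppose that $L_0$ is not sparse. We shall give each finite sequence of signs its own range of high frequencies, in which the perturbation resonates with that sequence.

By Lemma~\ref{l:dens}, $d:=d^*(\Lambda_{K_0})>0$ for some $K_0$. We first raise the density by a known thickening argument; compare \cite{Hin}.
Choose $\ell$ such that each segment of length $\ell$ meets $\Lambda_{K_0}$ in measure at most $5d\ell/4$.
For each integer $p$, some segment of length $p\ell$ meets $\Lambda_{K_0}$ in measure at least $dp\ell-1$.
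So at least $4p/5-O(1)$ of its $p$ equal parts meet $\Lambda_{K_0}$.
By \eqref{e:thick} these parts lie in $\Lambda:=\Lambda_{K_0+\ell}$. Hence
\begin{equation}\label{e:dense}
 d^*(\Lambda)\ge4/5.
\end{equation}

Put $K:=K_0+\ell+a+1$. Since $\norm{R(\xi)^*}=\norm{R(\xi)}$, for each $\xi\in\Lambda$ there are unit vectors $x_\xi\in D(L_0)$ and $y_\xi\in D(L_0^*)$ with
\[
 \norm{(L_0+i\xi)x_\xi}\le K,\qquad\norm{(L_0^*-i\xi)y_\xi}\le K.
\]
For $y\in D(L_0^*)$ we have $|\xi|\,|\langle x_\xi,y\rangle|\le K\norm y+\norm{L_0^*y}$.
So $x_\xi\to0$ weakly as $|\xi|\to\infty$, and likewise $y_\xi\to0$ weakly.
Fix $t\in(0,1]$ such that $\theta:=MKt\le1/(144M^2)$, and put $\delta_0:=1/(32M^2)$.

\begin{lemma}\label{l:res}
Let $f$ be the step function of a finite sequence of signs, let $P$ be an orthogonal projection of finite rank, and let $\eta>0$.
Then there are vectors $x,y$ and a self-adjoint $V$, all of norm at most $1$, such that $u(r):=S(t(1-r))x$ and $v(r):=S(tr)^*y$ satisfy
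\[
 \Bigl|\int_0^1f(r)\langle Vu(r),v(r)\rangle\,dr\Bigr|\ge\delta_0,
 \qquad\norm{Pu(r)},\ \norm{Pv(r)}\le\eta\quad(0\le r\le1).
\]
\end{lemma}

\begin{proof}
Put $\hat f(k):=\int_0^1f(r)e^{-2\pi ikr}dr$. Since $\sum_k|\hat f(k)|^2=1$, we can fix an integer $m$ with
\[
 \sum_{k\in\Z}|\hat f(k)|^2\Bigl(\frac12-\frac{|k|}m\Bigr)_+\ge\frac13.
\]
By \eqref{e:dense}, there are segments $[b,b+2\pi m/t]$ with arbitrarily large $|b|$ in which $\Lambda$ has relative measure at least $3/4$.
Averaging over $\xi_0\in[b,b+2\pi/t]$, we find $\xi_0$ such that the set
\[
 E:=\{0\le j<m:\ \xi_j:=\xi_0+2\pi j/t\in\Lambda\}
\]
has at least $3m/4$ elements.
Every $k$ has at least $2|E|-m-|k|\ge m/2-|k|$ representations $k=j-l$ with $j,l\in E$. Therefore
\begin{equation}\label{e:mass}
 \frac1m\sum_{j,l\in E}|\hat f(j-l)|^2\ge\frac13.
\end{equation}

For $j\in E$ write $x_j:=x_{\xi_j}$ and $y_j:=y_{\xi_j}$. We have
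\[
 S(tr)x_j=e^{i\xi_jtr}\Bigl(x_j+\int_0^t1_{\tau<tr}\,h_j(\tau)\,d\tau\Bigr),
 \qquad h_j(\tau):=-e^{-i\xi_j\tau}S(\tau)(L_0+i\xi_j)x_j,
\]
where $\norm{h_j(\tau)}\le MK$. The functions $r\mapsto e^{i\xi_jtr}$ are orthonormal on $[0,1]$.
So for $\zeta\in\mathbb C^E$, Minkowski's inequality in $\tau$ gives
\begin{equation}\label{e:approx}
 \Bigl(\int_0^1\Bigl\|S(tr)\sum_j\zeta_jx_j-\sum_j\zeta_je^{i\xi_jtr}x_j\Bigr\|^2dr\Bigr)^{1/2}\le\theta|\zeta|.
\end{equation}
The second sum has $L_2$-norm $|\zeta|$, whence $|\zeta|\le2M\|\sum\zeta_jx_j\|$.
Both estimates also hold with $S^*$, $y_j$, $-\xi_j$ in place of $S$, $x_j$, $\xi_j$.

By the parallelogram law, choose signs $\alpha_j,\alpha_j'$ such that $x:=m^{-1/2}\sum\alpha_jx_j$ and $y:=m^{-1/2}\sum\alpha_j'y_j$ have norm at most $1$.
The Toeplitz matrix $(\hat f(j-l))_{j,l\in E}$ has norm at most $\sup|f|=1$.
By the lower bounds just obtained, there is an operator $A$ with
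\[
 \norm A\le4M^2,\qquad\langle Ax_j,y_l\rangle=\alpha_j\alpha_l'\,\overline{\hat f(j-l)}\quad(j,l\in E).
\]
Put $u_0(r):=m^{-1/2}\sum\alpha_je^{i\xi_jt(1-r)}x_j$ and $v_0(r):=m^{-1/2}\sum\alpha_l'e^{-i\xi_ltr}y_l$. Then
\[
 \int_0^1f\,\langle Au_0,v_0\rangle\,dr=\frac{e^{i\xi_0t}}m\sum_{j,l\in E}|\hat f(j-l)|^2.
\]
In $L_2([0,1];\Hc)$ the functions $u_0,v_0$ have norm at most $1$, and by \eqref{e:approx} they are within $\theta$ of $u,v$.
So \eqref{e:mass} gives
\[
 \Bigl|\int_0^1f\,\langle Au,v\rangle\,dr\Bigr|\ge\frac13-12M^2\theta\ge\frac14.
\]
Thus the real or the imaginary part of $A/(4M^2)$ can serve as $V$.

Finally, for each vector $e$ the sets $\{S(\tau)^*e\}_{\tau\le1}$ and $\{S(\tau)e\}_{\tau\le1}$ are compact.
Hence $PS(\tau)x_\xi\to0$ and $PS(\tau)^*y_\xi\to0$ as $|\xi|\to\infty$, uniformly in $\tau\in[0,1]$.
Since $m$ is fixed, the bounds on $Pu$ and $Pv$ hold when $|b|$ is large.
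\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}\textup{(b)}]
Let $f_1,f_2,\ldots$ be the step functions of all finite sequences of signs. Put $\eta:=\delta_0/(16M)$ and $P_0:=0$.
Given $P_{p-1}$, apply Lemma~\ref{l:res} to $f_p,P_{p-1},\eta$ and obtain $V_p,u_p,v_p$.
The curves $u_p,v_p$ are compact, so there is an orthogonal projection $P_p\ge P_{p-1}$ of finite rank with $\norm{(I-P_p)u_p(r)}\le\eta$ and $\norm{(I-P_p)v_p(r)}\le\eta$ for all $r$.
The projections $\Pi_p:=P_p-P_{p-1}$ are pairwise orthogonal, so
\[
 V:=\sum_p\Pi_pV_p\Pi_p
\]
is a self-adjoint contraction.
We have $\Pi_p(V-V_p)\Pi_p=0$ and $\norm{V-V_p}\le2$.
The vectors $u_p(r),v_p(r)$ have norm at most $M$ and lie within $2\eta$ of the range of $\Pi_p$. Hence
\[
 |\langle(V-V_p)u_p(r),v_p(r)\rangle|\le8\eta M=\delta_0/2,
\]
and so $\bigl|\int_0^1f_p\langle Vu_p,v_p\rangle\,dr\bigr|\ge\delta_0/2$ for all $p$.

Take $B_k=i\gamma\eps_kV$ with $\gamma\in(0,1]$. For every $n$ and all signs, the last inequality gives $\norm{\Phi_n(t,1)}\ge\gamma t\delta_0/2$.
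In Lemma~\ref{l:duh} we have $\varphi\le\gamma tM^2$ and $\beta\le\gamma M$. Therefore
\[
 \norm{W_n(t)-S(t)}\ge\gamma t\bigl(\delta_0/2-\gamma M^3e^{\gamma M}\bigr).
\]
For small $\gamma$ the right-hand side is positive, and $\gamma V$ is the required operator.
\end{proof}

\section{Proof of Theorem~\ref{t:rate}}\label{s:rate}

We use the following inequality from \cite{MV}.

\begin{theorem}[Montgomery--Vaughan]\label{t:mv}
If the real numbers $\lambda_1,\ldots,\lambda_N$ are $1$-separated, then for all $\zeta\in\mathbb C^N$
\[
 \int_0^1\Bigl|\sum_j\zeta_je^{i\lambda_jr}\Bigr|^2dr\le(1+2\pi)|\zeta|^2\le8|\zeta|^2.
\]
\end{theorem}

\begin{lemma}\label{l:trace}
Let $\lambda_1,\ldots,\lambda_N$ be $1$-separated points of a segment of length $n$. Let $f$ be the step function of the random signs $\eps_1,\ldots,\eps_n$, and let $Z$ be the Hermitian matrix with entries $Z_{jl}:=\int_0^1f(r)e^{-i(\lambda_j-\lambda_l)r}dr$.
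Then, for an absolute constant $c_1>0$,
\[
 \mathrm P\bigl\{N^{-1}\tr|Z|<c_1\sqrt{N/n}\bigr\}\le Ce^{-cN}.
\]
\end{lemma}

\begin{proof}
Write $Z=\sum\eps_kA_k$, where $(A_k)_{jl}:=\int_{I_k}e^{-i(\lambda_j-\lambda_l)r}dr$.
Since $|\lambda_j-\lambda_l|\le n$, each entry of $A_k$ has modulus at least $1/(2n)$. Hence $\E\tr Z^2\ge N^2/(4n)$.

The matrices $A_k$ are positive semidefinite with trace $N/n$, and $\sum A_k\le8I$ by Theorem~\ref{t:mv}. So $\sum A_k^2\le(8N/n)I$.
Expanding $Z^4$ and using $\tr(A_kA_{k'}A_kA_{k'})\le\tr(A_k^2A_{k'}^2)$, we get
\[
 \E\tr Z^4\le3\tr\Bigl(\sum_kA_k^2\Bigr)^2\le192N^3/n^2.
\]
By H\"older's inequality, $\E\tr Z^2\le(\E\tr|Z|)^{2/3}(\E\tr Z^4)^{1/3}$.
So the seminorm $F(z):=N^{-1}\tr|\sum z_kA_k|$ on $\R^n$ satisfies $\E F(\eps)\ge2c_1\sqrt{N/n}$ for an absolute $c_1>0$.

For any $z\in\R^n$ with step function $f_z$, the Cauchy--Schwarz inequality and the dual form of Theorem~\ref{t:mv} give
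\[
 F(z)^2\le\frac1N\sum_j\sum_l\Bigl|\int_0^1f_z(r)e^{-i(\lambda_j-\lambda_l)r}dr\Bigr|^2\le8\int_0^1f_z^2\,dr=\frac8n|z|^2.
\]
Thus $F$ is $\sqrt{8/n}$-Lipschitz. Apply Theorem~\ref{t:tal} with $u=c_1\sqrt{N/8}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rate}]
Take $L_0=iH$ and $B_k=i\gamma\eps_kV$, where $V$ is a self-adjoint contraction and $\gamma\in(0,1]$. Then $M=1$ and
\[
 \Phi_n(t,s)=i\gamma t\Bigl(\int_0^sf(r)\,e^{-itrH}Ve^{itrH}dr\Bigr)e^{-itsH},
\]
where $f$ is the step function of the signs.
By Lemma~\ref{l:reg}, almost surely $(\eps_1,\ldots,\eps_n)$ is regular for large $n$.
Lemmas~\ref{l:duh} and~\ref{l:unit} with $\gamma=1$ now give the upper bounds.

For the lower bound put $N:=N_H(n)\ge\ln^2n$. Choose non-random $1$-separated points $\lambda_1,\ldots,\lambda_N\in\sigma(H)$ in a segment of length $n$.
By Lemma~\ref{l:trace} and the Borel--Cantelli lemma, almost surely $N^{-1}\tr|Z|\ge c_1\sqrt{N/n}$ for large $n$.
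Fix such an $n$ for which the signs are also regular.

For $\eta\in(0,1/2)$ choose unit vectors $e_j$ in the spectral subspaces of $H$ for $(\lambda_j-\eta,\lambda_j+\eta)$. They are orthonormal.
Put $x:=N^{-1/2}\sum e_j$. Then $e^{irH}x$ is within $\eta$ of $N^{-1/2}\sum e^{ir\lambda_j}e_j$ for $r\in[0,1]$.
Define a self-adjoint contraction $V$, vanishing on the orthogonal complement of the $e_j$, by $\langle Ve_l,e_j\rangle:=(\operatorname{sgn}Z)_{lj}$. Then
\[
 \Bigl|\int_0^1f(r)\langle Ve^{irH}x,e^{irH}x\rangle\,dr-\frac1N\tr|Z|\Bigr|\le2\eta.
\]
For small $\eta$ this gives $\norm{\Phi_n(1,1)}\ge\frac12\gamma c_1\sqrt{N/n}$.
By Lemma~\ref{l:unit}, $\varphi\le\gamma C_1\sqrt{2N/n}$. So by Lemma~\ref{l:duh}
\[
 \Err_n(H)\ge\gamma\Bigl(\frac{c_1}2-\sqrt2\,eC_1\gamma\Bigr)\sqrt{\frac Nn}.
\]
It remains to take for $\gamma$ a small absolute constant.
\end{proof}

\section{Discussion and conclusion}\label{s:concl}

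For bounded generators, convergence in norm follows from the convergence of the averages of the $B_k$ and the boundedness of the averages of their norms \cite[Lemma~3.4]{Kom}.
For unbounded sparse generators this is false, and random signs do better than the alternating signs of the usual Trotter formula.
Indeed, on a sphere take an orthonormal system of eigenvectors $e_p,e_p'$ of $H=-\Delta$ whose eigenvalues differ by $\omega_p\to\infty$. Let $V$ swap each $e_p$ with $e_p'$ and vanish on the orthogonal complement.
Take $B_k=i\gamma(-1)^kV$, let $n$ be the largest even integer not exceeding $\omega_p/\pi$, and put $t=\pi n/\omega_p$.
The step function $f$ of the alternating signs satisfies $|\int_0^1f(r)e^{\pm i\pi nr}dr|=2/\pi$.
So by Lemma~\ref{l:duh} the error is at least $\gamma t(2/\pi-\gamma e^\gamma)$, where $t\to1$.
For small $\gamma$ there is thus no uniform convergence in norm on $[0,1]$, in contrast with Corollary~\ref{c:ex}(a).

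In Theorem~\ref{t:main}(a) the perturbations need only a first moment, while in \cite{DS2} they are uniformly bounded.
On the other hand, we require measurability in norm, and the strong measurability used in \cite{DS2} would not suffice even for $L_0=0$.
To see this, let $B_k$ be diagonal on $\ell_2$ with independent uniform entries $\pm i$.
Almost surely, for each $n$ some coordinate has its first $n$ entries equal to $i$, so $\norm{W_n(t)-I}\ge|e^{-it}-1|$.

Two questions are left open.
First, our proofs use the Plancherel theorem and orthogonal projections, and we do not know the right criterion on other uniformly smooth spaces, such as $L_p$.
Second, the operators $V$ in our lower bounds are general bounded operators.
If only multiplication by bounded potentials is allowed, the upper bounds remain valid, but we do not know whether they are sharp, or whether the SLLN in norm still fails on the cubic torus.

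\end{document}
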